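# A Short Proof of Global Convergence for Random Coordinate Minimization with Transverse Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, a short proof is given of the theorem of Calafiore and Possieri on the global convergence of random coordinate minimization with exact line searches, when uniformly random directions are used with positive probability. Each line search is compared with one auxiliary random point of the line, whose chance of being nearly optimal is bounded below by a ratio of volumes. This replaces both the Lyapunov theory of the original proof and the ball-and-cone estimate usual for random lines. The proof applies to any continuous objective on a closed set, provided that the feasible sublevel sets are compact and that every neighborhood of the optimal set meets the feasible set in positive volume.**

## I. Problem statement and introduction

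### A. Notation

The symbols $\mathbb{B}$, $\mathbb{B}^o$ and $\mathbb{S}$ stand for the closed unit ball, the open unit ball and the unit sphere of $\mathbb{R}^n$, and $\mathbf{e}_1,\dots,\mathbf{e}_n$ is the standard basis. Lebesgue measure is written $\mathrm{vol}$, the uniform law on a ball or sphere $\mathcal{T}$ is $\mathrm{Uni}(\mathcal{T})$, and $\delta_{\mathbf{x}}$ is the unit mass at $\mathbf{x}$. We write $f\in\mathrm{ru}(\Omega)$ if $f(\mathbf{x})\to+\infty$ as $\|\mathbf{x}\|_2\to\infty$ within $\Omega$.

### B. Problem statement

Let $\Omega\subseteq\mathbb{R}^n$ be nonempty and closed, let $f:\Omega\to\mathbb{R}$ be continuous, and consider the problem

$$\left|\begin{array}{ll}\min & f(\mathbf{x}),\\ \text{with} & \mathbf{x}\in\Omega.\end{array}\right. \tag{1}$$

Denote its optimal value by $f^\star$ and its set of minimizers by $\mathcal{A}$. If $\Omega$ is compact or $f\in\mathrm{ru}(\Omega)$, the sublevel sets of $f$ are closed and bounded. In that case the minimum is attained, and the sets

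$$\mathcal{L}_c\doteq\{\mathbf{x}\in\Omega: f(\mathbf{x})\leqslant f^\star+c\},\qquad c\geqslant0,$$

including $\mathcal{A}=\mathcal{L}_0$, are nonempty and compact.

For polynomial $f$ and convex, full-dimensional $\Omega$, Calafiore and Possieri [1] proposed to solve (1) by exact line searches along a random mixture of coordinate directions and uniformly distributed ones. Variants of their method appear in [2], [3]. Their main result [1, Thm. 1] is that $\mathcal{A}$ is asymptotically stable in probability. Its proof treats the iteration as a stochastic difference inclusion, argues that the update map is regular, constructs a Lyapunov function, and invokes an extension of a stability theorem from [4].

A more elementary route comes from the theory of random search. If every step reaches a target with probability at least $q>0$, then $K$ steps all miss it with probability at most $(1-q)^K$. This principle, which is used here as well, is classical; see Brooks [5] and Solis and Wets [6], and Gaviano [7] for early work on random directions. For random lines, the usual way of finding $q$ is to inscribe a ball in the target and to estimate the cone of directions that meet it. This is the approach of Kirschner et al. [8, Prop. 1] and of Cartis, Massart and Otemissov [9, Secs. 2–4], and it is the simplest earlier argument that we know of. Among recent results, the guarantee of [10] for random subspaces assumes that a certain gap parameter is positive, while [11] compares a line search with admissible trial steps in order to obtain directional stationarity.

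The proof below needs neither the inscribed ball nor the cone. We attach a random length to the random direction, for the analysis only, so that a uniform direction becomes a uniform point of a large ball. The number $q$ is then a ratio of volumes, and it is positive directly by the hypothesis of the theorem. The underlying idea, that a random point of a random line has a law dominating a multiple of Lebesgue measure, is borrowed from hit-and-run sampling [12]. The contribution is its use to shorten the proof of [1, Thm. 1].

Section II contains the theorem and its complete proof. Sections III and IV, on which that proof does not depend, give an explicit convergence bound and show that random solutions exist.

## II. The method and its global convergence

Given $p\in[0,1]$, let $\mathbf{s}^0,\mathbf{s}^1,\dots$ be independent directions with

$$\mathbf{s}^k\sim(1-p)\,\mathrm{Uni}(\mathbb{S})+\frac{p}{n}\sum_{i=1}^n\delta_{\mathbf{e}_i}. \tag{2}$$

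Starting from a given $\hat{\mathbf{x}}^0\in\Omega$, the method of [1] moves to a best feasible point of the line through the current iterate:

$$\hat{\mathbf{x}}^{k+1}\in\arg\min\{f(\mathbf{y}):\ \mathbf{y}\in\Omega\cap(\hat{\mathbf{x}}^k+\mathbb{R}\,\mathbf{s}^k)\}. \tag{3}$$

A *solution* is a sequence of random vectors that satisfies (3) and in which $\hat{\mathbf{x}}^k$ is independent of $\mathbf{s}^k$ for each $k$. This covers all random solutions in the framework used by [1], where $\hat{\mathbf{x}}^k$ is measurable with respect to $\mathbf{s}^0,\dots,\mathbf{s}^{k-1}$ (see [4], [13]). Ties may thus be broken by any measurable rule that does not look at future directions.

**Theorem 1.** *Let $\Omega$ be nonempty and closed, let $f$ be continuous, and let $p<1$. Suppose that $\Omega$ is compact or $f\in\mathrm{ru}(\Omega)$, and that, for some $\nu^\star>0$,*

$$\mathrm{vol}\big((\mathcal{A}+\nu\mathbb{B})\cap\Omega\big)>0\qquad\text{for all }\nu\in(0,\nu^\star). \tag{4}$$

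*Then the following statements hold for every $\varepsilon>0$.*

*(i) There is $\nu>0$ such that no solution starting in $(\mathcal{A}+\nu\mathbb{B})\cap\Omega$ ever leaves $\mathcal{A}+\varepsilon\mathbb{B}^o$.*

*(ii) For every $\sigma>0$ and every bounded set $\mathcal{X}\subseteq\Omega$, there is $K\in\mathbb{N}$ such that all solutions starting in $\mathcal{X}$ satisfy*

$$\mathbb{P}(\hat{\mathbf{x}}^i\in\mathcal{A}+\varepsilon\mathbb{B}^o,\ \forall i\geqslant K)\geqslant1-\sigma.$$

*Proof.* The point $\hat{\mathbf{x}}^k$ is a candidate in (3), so a solution never leaves a sublevel set. The compact sets $\mathcal{L}_\eta\setminus(\mathcal{A}+\varepsilon\mathbb{B}^o)$, $\eta>0$, are nested and have empty intersection, so one of them is empty. Fix such an $\eta$. Since $f$ is continuous and equals $f^\star$ on the compact set $\mathcal{A}$, there is $\nu\in(0,\nu^\star)$ with

$$(\mathcal{A}+\nu\mathbb{B})\cap\Omega\ \subseteq\ \mathcal{L}_\eta\ \subseteq\ \mathcal{A}+\varepsilon\mathbb{B}^o. \tag{5}$$

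This proves (i), and (4) gives $\mathrm{vol}(\mathcal{L}_\eta)>0$.

Choose $c\geqslant\eta$ with $\mathcal{X}\subseteq\mathcal{L}_c$, and let $R>0$ be the diameter of $\mathcal{L}_c$. Enlarging the probability space if necessary, let $r$ be independent of all iterates and directions, with density $nt^{n-1}/R^n$ on $[0,R]$. By polar coordinates, $r$ times an independent uniform direction is uniform in $R\mathbb{B}$. For every $\mathbf{x}\in\mathcal{L}_c$ we have $\mathcal{L}_\eta\subseteq\mathbf{x}+R\mathbb{B}$, so (2) yields

$$\mathbb{P}(\mathbf{x}+r\mathbf{s}^k\in\mathcal{L}_\eta)\ \geqslant\ q\doteq(1-p)\frac{\mathrm{vol}(\mathcal{L}_\eta)}{\mathrm{vol}(R\mathbb{B})}>0. \tag{6}$$

Both $\hat{\mathbf{x}}^k$ and $\hat{\mathbf{x}}^k+r\mathbf{s}^k$ lie on the line searched in (3). If either belongs to $\mathcal{L}_\eta$, then so does $\hat{\mathbf{x}}^{k+1}$. Moreover, $\hat{\mathbf{x}}^k$ lies in $\mathcal{L}_c$ and is independent of $r\mathbf{s}^k$. Conditioning on $\hat{\mathbf{x}}^k$ and using (6), we obtain

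$$\begin{aligned}\mathbb{P}(\hat{\mathbf{x}}^{k+1}\notin\mathcal{L}_\eta)&\leqslant\mathbb{P}(\hat{\mathbf{x}}^k\notin\mathcal{L}_\eta,\ \hat{\mathbf{x}}^k+r\mathbf{s}^k\notin\mathcal{L}_\eta)\\&\leqslant(1-q)\,\mathbb{P}(\hat{\mathbf{x}}^k\notin\mathcal{L}_\eta).\end{aligned} \tag{7}$$

Hence, with probability at least $1-(1-q)^K$, the solution is in $\mathcal{L}_\eta$ at time $K$, and therefore at all later times. By (5), statement (ii) holds for any $K$ with $(1-q)^K\leqslant\sigma$. □

Theorem 1 of [1] is statement (ii) with $\mathcal{X}=\{\hat{\mathbf{x}}^0\}$, $f$ polynomial and $\Omega$ convex. The next two remarks and the example compare the proof with the earlier arguments.

*Remark 1.* Adapted to the setting of [1], the ball-and-cone argument also needs (5) and a recursion like (7). Between them it needs three more steps:

- finding a ball inside $\mathcal{L}_\eta$, which uses convexity when $\mathcal{A}$ lies on the boundary of $\Omega$;
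- showing that the directions from $\mathbf{x}$ to this ball contain a spherical cap whose aperture is bounded below uniformly in $\mathbf{x}\in\mathcal{L}_c$;
- bounding the measure of these caps from below.

Inequality (6) replaces all three, and it applies even when no such ball exists. For instance, let $\Omega$ be the $n$-fold product of the Smith–Volterra–Cantor set. It has empty interior, but each neighborhood of each of its points meets it in positive volume. Theorem 1 therefore holds on this set for every continuous $f$.

*Remark 2.* Let $G(\mathbf{x},\mathbf{s})$ be the set of minimizers of $f$ on $\Omega\cap(\mathbf{x}+\mathbb{R}\mathbf{s})$. In order to apply Lyapunov theory, the proof in [1] asserts that $G(\cdot,\mathbf{s})$ has a closed graph. No regularity of $G$ is used above. This matters, because the graph need not be closed under the hypotheses of [1].

*Example 1.* Let $f(\mathbf{x})=-x_3$ and

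$$\Omega=\{\mathbf{x}\in\mathbb{R}^3:\ 0\leqslant x_3\leqslant1,\ \ x_1^2+x_2^2\leqslant2x_1(1-x_3)\}.$$

This set is the convex hull of $\mathbf{e}_3$ and a horizontal disc, so it is compact, convex and full-dimensional, and (4) holds with $\mathcal{A}=\{\mathbf{e}_3\}$. For $\theta\in(0,\pi)$, let $\mathbf{x}_\theta=[\,1-\cos\theta\quad\sin\theta\quad0\,]^\top$. The vertical line through $\mathbf{x}_\theta$ meets $\Omega$ only at that point, whence $G(\mathbf{x}_\theta,\mathbf{e}_3)=\{\mathbf{x}_\theta\}$. As $\theta\to0$ we have $\mathbf{x}_\theta\to\mathbf{0}$, whereas $G(\mathbf{0},\mathbf{e}_3)=\{\mathbf{e}_3\}$. Thus the graph of $G(\cdot,\mathbf{e}_3)$ is not closed, and this direction is drawn with probability $p/3$.

## III. An explicit bound on the convergence probability

The bounds of [1, Sec. III] are defined by recursive integrals over the sphere. The proof above gives a lower bound in closed form.

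**Theorem 2.** *Under the hypotheses of Theorem 1, let $0<\eta\leqslant c$, let $R$ be the diameter of $\mathcal{L}_c$, and define $q$ as in (6). Then $q>0$, and every solution starting in $\mathcal{L}_c$ satisfies*

$$\mathbb{P}\big(f(\hat{\mathbf{x}}^i)-f^\star\leqslant\eta,\ \forall i\geqslant K\big)\geqslant1-(1-q)^K,\qquad K\in\mathbb{N}. \tag{8}$$

*Moreover, along every solution, the distance from $\hat{\mathbf{x}}^k$ to $\mathcal{A}$ tends to zero almost surely.*

*Proof.* For any $\eta>0$, the first inclusion in (5) holds when $\nu$ is small enough. Hence (6) and (7) are valid for this $\eta$, and (8) follows. Next, letting $\sigma\to0$ in Theorem 1(ii) shows that, almost surely, the solution eventually remains in $\mathcal{A}+\varepsilon\mathbb{B}^o$. Intersecting these events over $\varepsilon=1,\frac12,\frac13,\dots$ gives the last claim. □

*Remark 3.* The constant $q$ is not sharp. If $\mathcal{L}_\eta$ is a ball of small radius $\rho$, then $q=(1-p)(\rho/R)^n$. For fixed $n$, the cone estimates of [8], [9] give the better order $(\rho/R)^{n-1}$. Theorem 1 only requires $q>0$.

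## IV. Existence of solutions

Theorems 1 and 2 concern arbitrary solutions. For completeness, we check that one is obtained by always taking the least optimal step.

**Proposition 1.** *Let $\Omega$ be nonempty and closed, let $f$ be continuous, and suppose that $\Omega$ is compact or $f\in\mathrm{ru}(\Omega)$. Then a solution exists from every $\hat{\mathbf{x}}^0\in\Omega$.*

*Proof.* For $(\mathbf{x},\mathbf{s})\in\Omega\times\mathbb{S}$ and $t\in\mathbb{R}\cup\{+\infty\}$, define

$$m_t(\mathbf{x},\mathbf{s})\doteq\inf\{f(\mathbf{x}+\lambda\mathbf{s}):\ \lambda\in\mathbb{R},\ \lambda\leqslant t,\ \mathbf{x}+\lambda\mathbf{s}\in\Omega\},$$

with $\inf\emptyset=+\infty$. Since the sublevel sets are compact, the infimum is attained whenever it is finite.

Each $m_t$ is lower semicontinuous. Indeed, suppose that $(\mathbf{x}_j,\mathbf{s}_j)\to(\mathbf{x},\mathbf{s})$ and $m_t(\mathbf{x}_j,\mathbf{s}_j)\leqslant a<+\infty$, with the infima attained at $\lambda_j$. The points $\mathbf{x}_j+\lambda_j\mathbf{s}_j$ lie in the compact set $\{\mathbf{y}\in\Omega:f(\mathbf{y})\leqslant a\}$, so the $\lambda_j$ are bounded. Any cluster point $\lambda$ satisfies $\lambda\leqslant t$, and $\mathbf{x}+\lambda\mathbf{s}$ lies in the same set. Hence $m_t(\mathbf{x},\mathbf{s})\leqslant a$.

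The steps attaining $m_\infty(\mathbf{x},\mathbf{s})$ form a nonempty compact set. Its least element $\lambda^\star(\mathbf{x},\mathbf{s})$ is a Borel function, because $\{\lambda^\star\leqslant t\}=\{m_t=m_\infty\}$ for each $t\in\mathbb{R}$. The recursion

$$\hat{\mathbf{x}}^{k+1}=\hat{\mathbf{x}}^k+\lambda^\star(\hat{\mathbf{x}}^k,\mathbf{s}^k)\,\mathbf{s}^k$$

satisfies (3). It makes $\hat{\mathbf{x}}^k$ a Borel function of $\mathbf{s}^0,\dots,\mathbf{s}^{k-1}$, and hence independent of $\mathbf{s}^k$. □
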